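# A VC Bound without Stability for Relational Classifiers that Choose Their Own Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relational classification (RC) model decides which objects are related and then labels related objects together. The dependency graph therefore varies with the model, and often with the input. Wang, He, Fang and Zhang stated a Vapnik–Chervonenkis (VC) bound for this setting. It assumes dependence stability and contains a term that does not decrease with the sample size. We prove a bound with neither feature. Suppose that the data come from $n$ independent sources and that each model forms its own subsets, none containing more than a fraction $1/k$ of the objects. For a class of VC dimension $V$, empirical and true risk then differ by $O(\ln(e+n/k)\sqrt{V/k})$, whatever inference is run inside a subset. The rate is optimal up to the logarithm, and optimal up to a constant when the subsets have bounded size. We also reduce the logarithm for graphs that do not depend on the input, and we obtain a fast rate for models with small training error.

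**Keywords:** *Relational Classification, Learned Dependency Graph, VC Dimension, Learning Bound*

## 1. Introduction

In relational data, the label of an object is predicted from its own attributes and from the objects linked to it. When the links are not given, an RC model must find them. Structure learning selects a rule for linking objects, and parameter learning fits a classifier on the resulting graph. For instance, a model may link two objects when they are close in a learned metric, and then label each connected component jointly. A single network is used both to choose the model and to estimate its risk.

Wang et al. [1] studied this problem through the number of independent subsets in the model's graph and the dependence strength of Dhurandhar and Dobra [2]. Their main theorem concerns stable models on $N$ objects, with at least $e_kN$ subsets and strength at most $e_d$. Its bound is the sum of a term of order $\sqrt{V\ln(N/V)/N}$ and a term that is at least $4(1-e_k)e_d$. The second term persists even when every subset is a pair.

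Other work removes this term under different assumptions.

- **A common dependence structure.** Bounds based on fractional colourings use one dependency graph for all models [3, 4]. The union of the graphs in a learned class may be complete, and then these bounds are empty. Under Dobrushin's condition, Chen, Liang and Wang [5] obtained the optimal VC rate, answering a question of Dagan et al. [6]. Their classifiers see one object at a time.
- **Stable or local predictions.** London et al. [7, 8] showed that collective stability permits generalization from one network. Maurer and Pontil [9] treat nonlinear statistics with small first and second differences. Recent bounds for node prediction use bounded differences with covering numbers [10], or colourings whose size is quadratic in the receptive field [11]. For $N$ independent objects in $k$ equal subsets, bounded differences give the scale $\sqrt N/k$, which is useful only when $k\gg\sqrt N$.

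For a single model, concentration is known when each variable is read by few outputs [12, 13], and for forests of decision trees [14]. Concentration for each model does not imply a VC bound, as Section 6 shows.

In this paper we prove a uniform bound that is useful as soon as $k\gg V\ln^2N$. To our knowledge, it is the first VC bound at the scale $1/\sqrt k$, up to logarithms, in which every model may have its own input-dependent graph. We first define two dependence measures and calculate them for models that classify connected components. We then state the bound, examine its tightness and use it to select a model. The proofs are in the Appendix.

## 2. Preliminaries

This section fixes the learning problem and the two measures. Throughout, $C$ is an absolute constant whose value may change, $\|\cdot\|_p$ is the $L^p$ norm, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Set up

A network of $N$ labelled objects is generated by independent *sources* $Z=(Z_1,\dots,Z_n)$. The sources take values in arbitrary measurable spaces and need not have the same law. A source may be one object, a cluster of arbitrarily dependent objects, or a latent variable shared by several objects.

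Let $\Theta$ be a class of models, taken countable to avoid questions of measurability. The measurable function $\ell_M(z,i)\in\{0,1\}$ is the loss of model $M$ at object $i$ of the network generated by $z$. Put

$$g_M(z)=\frac1N\sum_{i=1}^N\ell_M(z,i),\qquad \hat R(M)=g_M(Z),\qquad R(M)=\mathbb E\,g_M(Z).$$

Thus $R(M)$ is the expected error on a fresh network.

### 2.2. Dependence Measures

For two inputs $z,z'$ and signs $\varepsilon\in\{-1,1\}^n$, define the hybrid input $z^\varepsilon$. Its $j$th coordinate is $z_j$ if $\varepsilon_j=1$, and $z'_j$ otherwise.

**Definition 1.** An *exploration scheme* assigns to each $(z,z',M,i)$ a decision tree that computes $\varepsilon\mapsto\ell_M(z^\varepsilon,i)$ by querying coordinates of $\varepsilon$. Let $B_{M,i}(\varepsilon)$ be the set of coordinates queried. The scheme is *static* if these sets do not depend on $\varepsilon$.

The tree knows both candidate values of every source, and asks which one is present only when it needs to. It is a tool of the analysis and is never run by the learner.

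Our measures are positive measurable functions $\Lambda,\Gamma$ of $(z,z',\varepsilon)$ such that, for all $M$ and $j$,

$$\frac1N\,\#\{i:j\in B_{M,i}(\varepsilon)\}\le\Lambda,\qquad \frac1N\sum_{i=1}^N|B_{M,i}(\varepsilon)|\le\Gamma. \tag{1}$$

- The *load* $\Lambda$ bounds the fraction of objects that consult any one source.
- The *reach* $\Gamma$ bounds the average number of sources consulted by an object.

Summing the first inequality over $j$ shows that $\Gamma=n\Lambda$ is always admissible. Norms of $\Lambda$ and $\Gamma$ refer to $(Z,Z',\varepsilon)$, where $Z'$ is an independent copy of $Z$ and $\varepsilon$ is uniform and independent of both.

### 2.3. Calculation of the Dependence Measures

Suppose that each object belongs to a fixed source, which holds its attributes and label. A *component model* links sources $j$ and $l$ according to a measurable symmetric rule that depends on $(j,l,z_j,z_l)$. It then labels each connected component by an arbitrary function of that component and its data. These components play the role of the independent subsets of [1]. Both the linking rule and the labelling function may vary with the model.

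**Proposition 1.** Let $\Theta$ consist of component models, and let $S(z)$ be the largest number of objects in a component of any model on input $z$. Let $k\ge1$ and $p\ge2$. If

$$\mathbb P\{S(Z)>N/k\}\le k^{-p}/(n+1), \tag{2}$$

then some exploration scheme has $\Lambda\le1$ and $\|\Lambda\|_p\le3/k$. If the linking rules ignore the values of the sources, the scheme can be taken static.

## 3. Locality of RC Models

The next condition takes the place of dependence stability.

**Definition 2.** Let $k,m\ge1$ and $p\ge2$. The class $\Theta$ is *$(k,m)$-local at order $p$* if some exploration scheme satisfies

$$\|\Lambda\|_p\le1/k\qquad\text{and}\qquad\|\Gamma\|_p\le m.$$

We regard $k$ as the effective number of independent subsets and $m$ as the number of sources in a subset. The definition also allows overlapping neighbourhoods, so the graph of a model may be connected. It requires no relation between the graphs of different models. Changing one source may reverse every prediction in its subset.

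A plain count of subsets cannot replace $k$. If one source holds $N/2$ copies of an object with a fair random label, and the other objects are separate, there are more than $N/2$ subsets. Yet the empirical risk of a constant classifier does not concentrate.

## 4. Generalization Bounds

We now show that locality and finite VC dimension suffice for generalization.

### 4.1. Covering Inequality

**Definition 3.** The VC dimension of $\Theta$ is the largest size of a set of pairs $(z,i)$ on which the functions $\ell_M$, $M\in\Theta$, realize every binary pattern. The pairs may come from different networks.

For the zero-one loss, this equals the VC dimension of the predictions on the same pairs. We use it only through Haussler's theorem.

**Theorem 1** (Haussler [15]). Let a class of binary functions have VC dimension at most $V$, where $V\ge1$ is an integer. Let $\nu$ be the uniform distribution on a finite list of points, and let $0<\eta\le1$. Then the class contains an $\eta$-net in $L^1(\nu)$ of size at most $e(V+1)(2e/\eta)^V\le(30/\eta)^V$.

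### 4.2. Learning Bounds

Our main result is the following.

**Theorem 2.** Let $\Theta$ have VC dimension at most $V$, where $V\ge1$, and be $(k,m)$-local at order $p\ge2$. Put $L=\ln(em)$. Each statement below holds with probability at least $1-e^{-p}$, simultaneously for all $M\in\Theta$.

**(a)** For any exploration scheme,

$$|R(M)-\hat R(M)|\le CL\sqrt{\frac{V+p}{k}}.$$

**(b)** If the scheme is static,

$$|R(M)-\hat R(M)|\le C\sqrt{\frac{L\,(V\ln(eL)+p)}{k}}.$$

**(c)** For any exploration scheme,

$$\Big|\sqrt{R(M)}-\sqrt{\hat R(M)}\Big|\le C\ln(emk)\sqrt{\frac{V\ln(ek)+p}{k}}.$$

By Proposition 1, component models satisfying (2) are local with parameters $\max(1,k/3)$ and $\max(1,3n/k)$. This gives the bound in the abstract.

**Corollary 1.** For component models satisfying (2), with probability at least $1-e^{-p}$,

$$\sup_{M\in\Theta}|R(M)-\hat R(M)|\le C\ln\Big(e+\frac nk\Big)\sqrt{\frac{V+p}{k}}.$$

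The proof of Theorem 2 uses three lemmas. The first says that a small load contracts the linear part of an average of decision trees. Its argument for one tree is that of O'Donnell and Servedio [16] and Schramm and Steif [17].

**Lemma 1.** Let $\varepsilon$ be uniform on $\{-1,1\}^U$, where $U$ is finite. Let $h_1,\dots,h_N$ be real functions computed by decision trees. Suppose that, for each $j\in U$, the expected number of trees querying $j$ is at most $2\lambda N$. Then the vector with coordinates $a_j=\frac1N\sum_i\mathbb E[\varepsilon_jh_i]$ satisfies

$$\|a\|^2\le\frac{2\lambda}{N}\sum_i\mathbb E h_i^2.$$

The lemma applies to the *difference* of two models. Running both explorations at most doubles the load, even if the union of the two graphs is connected. This allows us to use Dudley's chaining method [18], in the following normalized form.

**Lemma 2.** Let $d(M,M')$ be the $L^1(\nu)$ distance between $\ell_M$ and $\ell_{M'}$, with $\nu$ as in Theorem 1. Let $\lambda>0$, and suppose that vectors $a_M\in\mathbb R^U$ satisfy $\|a_M-a_{M'}\|^2\le32\lambda\,d(M,M')$. For $0<\rho\le1$ and uniform signs $\varepsilon$, put

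$$T=\sup_M\frac{|\langle a_M,\varepsilon\rangle|}{\|a_M\|+\rho\sqrt\lambda}.$$

Then $\|T\|_t\le C\sqrt{t+V\ln(e/\rho)}$ for all $t\ge2$.

The last lemma recovers a function from its linear parts on random subcubes. It is the Margulis–Russo formula, in the form of Owen's multilinear extension [19]. Reducing a nonlinear deviation to linear random sums is also the idea behind Pisier's inequality and its refinement by Ivanisvili, van Handel and Volberg [20].

Write $\mathbf E_q$ for the average over a random set $U\subseteq[n]$ that contains each index independently with probability $q$.

**Lemma 3.** Let $F$ be a real function on the subsets of $[n]$, and let $\varphi(q)=\mathbf E_qF(U)$. Then $\varphi(0)=F(\emptyset)$, $\varphi(1)=F([n])$, and

$$-q\varphi'(q)=\mathbf E_q\sum_{j\in U}\big(F(U\setminus\{j\})-F(U)\big).$$

## 5. Learning Framework

We first examine how tight the bound is, and then turn it into a rule for structure learning.

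### 5.1. Feasibility Analysis

Take $k$ independent, identically distributed sources, each consisting of $N/k$ copies of one labelled example. Ordinary classifiers are then $(k,1)$-local, and the problem is classical learning from $k$ examples. For $2\le V\le k$, its minimax excess risk is of order $\sqrt{V/k}$. If some classifier has zero risk, the minimax risk is still at least of order $V/k$ [21, Chapter 14]. We draw three conclusions.

- For bounded $m$, part (a) has the optimal order in $V$ and $k$. In particular, let the subsets have at most $s$ objects and let $n\le N$. Corollary 1 gives $C\ln(e+s)\sqrt{s(V+p)/N}$. Both the additive term and the factor $\ln(N/V)$ of [1] are absent.
- For arbitrary $m$, part (a) is within a factor $CL$ of optimal, and part (b) is within $C\sqrt{L\ln(eL)}$. We do not know whether any dependence on $m$ is necessary.
- By part (c), every model with zero training error has risk at most $C\ln^2(emk)(V\ln(ek)+p)/k$. This is optimal up to logarithms.

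### 5.2. Learning Framework Design

Consider component models whose linking rules ignore the values of the sources. Let $k(M)$ be $N$ divided by the size of the largest subset of $M$, and put $L_M=\ln(e+n/k(M))$. Define

$$\operatorname{pen}(M)=C\sqrt{\frac{L_M\big(V\ln(eL_M)+p+\ln(2+\log_2k(M))\big)}{k(M)}}.$$

For each integer $r\ge0$, apply part (b) to the models with $2^r\le k(M)<2^{r+1}$, at order $p+2\ln(r+2)$. The failure probabilities sum to less than $e^{-p}$. Hence, with probability at least $1-e^{-p}$, every model satisfies $|R(M)-\hat R(M)|\le\operatorname{pen}(M)$. On this event, any minimizer $\hat M$ of $\hat R+\operatorname{pen}$ satisfies

$$R(\hat M)\le\inf_{M\in\Theta}\big(R(M)+2\operatorname{pen}(M)\big).$$

Each model is charged for its own largest subset. The search over graphs enters only through $V$.

## 6. Examples

**Locality without stability.** Let the attributes be $n=N$ independent fair bits, and let all labels be zero. A model divides the objects into $k$ equal subsets and predicts, throughout each subset, the parity of its bits. Changing any bit changes the empirical risk by $1/k$. The squared bounded differences therefore sum to $N/k^2$, and McDiarmid's inequality gives no vanishing bound when $k\le\sqrt N$. Any class of such models is $(k,N/k)$-local with a static scheme, so part (b) applies.

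**Independent losses do not suffice.** The argument in [1] starts from a concentration inequality for the losses of one model. Our hypothesis concerns how the losses are computed, and it is not implied by that starting point. The following standard example from online learning shows that some further hypothesis is needed.

Let $y_1,\dots,y_N$ be independent fair bits, and put $x_i=2^{-i}+\sum_{j<i}y_j2^{-j}$. Take the classifiers $\mathbf 1\{x\le\theta\}$ with dyadic $\theta$, so that $V=1$. The label $y_i$ is independent of $x_i$ and the past. Thus, for every fixed $\theta$, the $N$ losses are independent fair bits and the risk is $1/2$. However, $\theta=\sum_jy_j2^{-j}$ has zero training error.

## 7. Conclusion

We have bounded the generalization error of RC models that determine their own dependency graphs. The bound depends on the VC dimension and the effective number of independent subsets, and only logarithmically on the size of a subset. It needs no stability of inference within a subset and no bound on the dependence inside a source. Whether the remaining logarithm can be removed is open.

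## 8. Appendix

### 8.1. Proof of Proposition 1

Fix $z,z',M,i$. Query the source of object $i$ and declare it discovered. Repeat the following steps until neither applies.

1. Query an unqueried source $j$ if either of the values $z_j,z'_j$ would link it to a discovered source.
2. Declare a queried source discovered if its actual value links it to a discovered source.

At termination, the discovered sources form the component of $i$ in $z^\varepsilon$, and their values are known. So the procedure computes the loss.

Suppose that it queries $j$. Then either $i$ belongs to $j$, or a candidate value of $j$ links it to a source that is joined to $i$ by a path avoiding $j$. In both cases, $i$ lies in the component of $j$ in $z^\varepsilon$ or in $z^{\varepsilon^{(j)}}$, where $\varepsilon^{(j)}$ has the $j$th sign reversed. We may therefore take

$$\Lambda=\min\Big\{1,\ \frac{S(z^\varepsilon)+\max_jS(z^{\varepsilon^{(j)}})}{N}\Big\}.$$

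For random $(Z,Z',\varepsilon)$, each of these $n+1$ hybrids has the law of $Z$. By (2), $\Lambda\le2/k$ outside an event of probability at most $k^{-p}$. Hence $\|\Lambda\|_p\le3/k$.

If the rules ignore the values, then $S$ is constant, and (2) gives $S\le N/k$. Querying the whole component is a static scheme with $\Lambda=1/k$. ∎

### 8.2. Proof of Lemma 1

Let $u\in\mathbb R^U$ be a unit vector, let $B_i$ be the set queried by tree $i$, and put $S_i=\sum_{j\in B_i}u_j\varepsilon_j$. Given the leaf reached by this tree, $h_i$ and $S_i$ are fixed, and the unqueried signs are independent and uniform. It follows that

$$\mathbb E[h_i\langle u,\varepsilon\rangle]=\mathbb E[h_iS_i],\qquad 1=\mathbb E\langle u,\varepsilon\rangle^2=\mathbb ES_i^2+\mathbb E\sum_{j\notin B_i}u_j^2.$$

The second identity gives $\mathbb ES_i^2=\sum_ju_j^2\,\mathbb P(j\in B_i)$, so $\sum_i\mathbb ES_i^2\le2\lambda N$. By the Cauchy–Schwarz inequality,

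$$\langle a,u\rangle=\frac1N\sum_i\mathbb E[h_iS_i]\le\Big(\frac1N\sum_i\mathbb Eh_i^2\Big)^{1/2}\sqrt{2\lambda}.$$

Take the supremum over $u$. ∎

### 8.3. Proof of Lemma 2

Khintchine's inequality gives $\|\langle b,\varepsilon\rangle\|_s\le\sqrt s\,\|b\|$ for $s\ge2$. For any $K$ vectors of norm at most one, the choice $s=t+2\ln K$ yields

$$\Big\|\max_b|\langle b,\varepsilon\rangle|\Big\|_t\le K^{1/s}\sqrt s\le\sqrt{e(t+2\ln K)}. \tag{3}$$

Put $r=\rho\sqrt\lambda$. Apply Theorem 1 with $\eta=4^{-l}\rho^2/32$. For each $l\ge0$, it gives a Euclidean $2^{-l}r$-net of $\{a_M\}$ with at most $K_l=(960\cdot4^l/\rho^2)^V$ elements. Let $\pi_la$ be a nearest net point to $a$. Then

$$a=\pi_0a+\sum_{l\ge1}(\pi_la-\pi_{l-1}a).$$

We have $\|\pi_0a\|\le\|a\|+r$. The $l$th increment has norm at most $3\cdot2^{-l}r$ and takes at most $K_l^2$ values. Apply (3) to the normalized nonzero points of the first net, and to the increments divided by $3\cdot2^{-l}r$. This gives

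$$\|T\|_t\le\sqrt{e(t+2\ln K_0)}+3\sum_{l\ge1}2^{-l}\sqrt{e(t+4\ln K_l)}\le C\sqrt{t+V\ln(e/\rho)}.\qquad∎$$

### 8.4. Proof of Lemma 3

The endpoint values are immediate. The expectation of $F$ is affine in the inclusion probability of each index, so

$$\varphi'(q)=\sum_j\mathbf E_q\big[F(U\cup\{j\})-F(U\setminus\{j\})\big].$$

The $j$th bracket is independent of the event $j\in U$. Inserting the indicator of that event therefore multiplies its expectation by $q$. ∎

### 8.5. Proof of Theorem 2

**Step 1: reduction to a cube.** Put $G_M(\varepsilon)=g_M(Z^\varepsilon)$, and let $\bar G_M$ be its average over $\varepsilon$ with $Z,Z'$ fixed. The hybrids $Z^\varepsilon$ and $Z^{-\varepsilon}$ are independent copies of $Z$. Jensen's inequality and the triangle inequality give

$$\Big\|\sup_M|\hat R(M)-R(M)|\Big\|_p\le\Big\|\sup_M|G_M(\varepsilon)-G_M(-\varepsilon)|\Big\|_p\le2\Big\|\sup_M|G_M-\bar G_M|\Big\|_p. \tag{4}$$

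The reverse triangle inequality in $L^2$ over $Z'$ gives

$$\Big|\sqrt{\hat R(M)}-\sqrt{R(M)}\Big|\le\Big(\mathbb E_{Z'}\big(\sqrt{g_M(Z)}-\sqrt{g_M(Z')}\big)^2\Big)^{1/2}.$$

Since $p\ge2$, the same argument yields

$$\Big\|\sup_M\big|\sqrt{\hat R(M)}-\sqrt{R(M)}\big|\Big\|_p\le2\Big\|\sup_M\big|\sqrt{G_M}-\sqrt{\bar G_M}\big|\Big\|_p. \tag{5}$$

By Markov's inequality, a nonnegative variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. It therefore suffices to bound the right sides of (4) and (5).

**Step 2: estimates on a subcube.** For $U\subseteq[n]$, let $E_U$ average over the signs in $U$, with $Z,Z'$ and the other signs fixed. Abbreviate $\ell_M(Z^\varepsilon,i)$ to $\ell_{M,i}$, and define

$$X_{M,i}=E_U\ell_{M,i},\qquad v_M=\frac1N\sum_iX_{M,i}(1-X_{M,i}),\qquad\lambda=E_U\Lambda,$$

$$a_M=\big(E_U[\varepsilon_jG_M]\big)_{j\in U},\qquad d(M,M')=\frac1N\sum_iE_U|\ell_{M,i}-\ell_{M',i}|.$$

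These quantities depend on $U$ but not on the signs in $U$. The distance $d$ has the form required in Lemma 2.

Fixing the signs outside $U$ turns each exploration into a decision tree on $\{-1,1\}^U$. Any function of $\ell_{M,i}$ and $\ell_{M',i}$ is computed by running their two trees in turn. By (1), the expected number of combined trees that query a given $j$ is at most $2\lambda N$. Apply Lemma 1 first to $h_i=\ell_{M,i}-X_{M,i}$, and then to $h_i=\ell_{M,i}-\ell_{M',i}$. We obtain

$$\|a_M\|^2\le2\lambda v_M,\qquad\|a_M-a_{M'}\|^2\le2\lambda\,d(M,M'). \tag{6}$$

Let $\rho=\rho(q)\in(0,1]$ be a deterministic function, chosen below. Let $T$ be the variable of Lemma 2 for the vectors $a_M$ and the signs $\varepsilon_U$. Define

$$W(q)=\big(\mathbf E_q[T^2\lambda]\big)^{1/2},$$

which does not depend on $M$. Jensen's inequality gives $W^{2p}\le\mathbf E_q[T^{2p}\lambda^p]$. For each $U$, apply Lemma 2 conditionally on $Z,Z'$ and the signs outside $U$. Since $\mathbb E\lambda^p\le\mathbb E\Lambda^p\le k^{-p}$, we get

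$$\|W(q)\|_{2p}\le C\gamma(\rho(q)),\qquad\text{where }\ \gamma(r)=\sqrt{\frac{p+V\ln(e/r)}{k}}. \tag{7}$$

Put $D=\max(1,\Gamma/m)$, so that $\|D\|_p\le2$. By Hölder's inequality,

$$\|\sqrt D\,W(q)\|_p\le C\gamma(\rho(q)). \tag{8}$$

Now fix $(Z,Z',\varepsilon)$ and let $\varphi_M(q)=\mathbf E_qE_UG_M$. If $U$ misses $B_{M,i}(\varepsilon)$, then $X_{M,i}=\ell_{M,i}\in\{0,1\}$. The probability that $U$ meets this set is at most $q|B_{M,i}(\varepsilon)|$. Together with (1) and $x(1-x)\le x$, this gives

$$\mathbf E_qv_M\le D\min(1,mq),\qquad\mathbf E_qv_M\le\varphi_M(q),\qquad|\varphi_M(q)-G_M|\le Dmq. \tag{9}$$

For $j\in U$, we have $E_{U\setminus\{j\}}G_M-E_UG_M=\varepsilon_ja_{M,j}$. Lemma 3, the definition of $T$, (6) and the Cauchy–Schwarz inequality now give

$$q|\varphi_M'(q)|\le\mathbf E_q|\langle a_M,\varepsilon_U\rangle|\le W(q)\Big(\sqrt{2\mathbf E_qv_M}+\rho(q)\Big). \tag{10}$$

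We also need an elementary integral. For $0<r\le1$, substitute $u=\sqrt{mq}$ and use the concavity of the square root to get

$$\int_0^{r^2/m}\sqrt{mq}\;\gamma(\sqrt{mq})\,\frac{dq}q=2\int_0^r\gamma(u)\,du\le2r\sqrt{\gamma(r)^2+V/k}\le3r\gamma(r). \tag{11}$$

**Step 3: part (a).** Take $\rho(q)=\min(1,\sqrt{mq})$. We have $\varphi_M(0)=G_M$ and $\varphi_M(1)=\bar G_M$. By (9) and (10),

$$\sup_M|G_M-\bar G_M|\le3\int_0^1\sqrt D\,W(q)\rho(q)\,\frac{dq}q.$$

Apply Minkowski's inequality and (8), and split the integral at $1/m$. By (11), the $L^p$ norm is at most $C(3+\ln m)\gamma(1)$. With (4), this proves (a).

**Step 4: part (b).** We add a concave correction, which produces a negative quadratic term like that in offset Rademacher complexities [22]. Fix $\theta\in(0,1]$ and $\sigma\in\{-1,1\}$, and put

$$\psi(x)=\sigma x+\theta x(1-x),\qquad F_M(U)=\frac1N\sum_i\psi(X_{M,i}).$$

On $[0,1]$ we have $|\psi'|\le2$ and $|\psi''|\le2$. Moreover,

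$$F_M(\emptyset)=\sigma G_M,\qquad F_M([n])\le\sigma\bar G_M+\theta/4.$$

For $j\in U$, let $b_{ij}=E_U[\varepsilon_j\ell_{M,i}]$, and define

$$A_{M,j}=\frac1N\sum_i\psi'(X_{M,i})\,b_{ij},\qquad w_M=\frac1N\sum_i\sum_{j\in U}b_{ij}^2.$$

Removing $j$ from $U$ adds $\varepsilon_jb_{ij}$ to $X_{M,i}$. Since $\psi$ is quadratic,

$$\sum_{j\in U}\big(F_M(U\setminus\{j\})-F_M(U)\big)=\langle A_M,\varepsilon_U\rangle-\theta w_M. \tag{12}$$

Bessel's inequality gives $w_M\le v_M$. Because the scheme is static, for each $j$ at most $\lambda N$ of the numbers $b_{ij}$ are nonzero. The Cauchy–Schwarz inequality then gives $\|A_M\|^2\le4\lambda w_M$.

Next take $h_i=\psi'(X_{M,i})\ell_{M,i}-\psi'(X_{M',i})\ell_{M',i}$. It satisfies

$$|h_i|\le2|\ell_{M,i}-\ell_{M',i}|+2|X_{M,i}-X_{M',i}|,$$

so $E_Uh_i^2\le16E_U|\ell_{M,i}-\ell_{M',i}|$. Lemma 1 yields $\|A_M-A_{M'}\|^2\le32\lambda\,d(M,M')$. For this step only, define $T$ and $W$ using $A_M$ in place of $a_M$. Lemma 2 still applies, so (7) and (8) remain valid.

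The right side of (12) is at most

$$T\sqrt\lambda\,(2\sqrt{w_M}+\rho)-\theta w_M. \tag{13}$$

Set $r=L^{-1/2}$, $q_0=r^2/m$ and $\rho(q)=\min(r,\sqrt{mq})$.

- For $q\le q_0$, discard the negative term. By (9), the $\mathbf E_q$ average of (13) is at most $3\sqrt D\,W\rho$.
- For $q>q_0$, maximize over $w_M\ge0$. Then (13) is at most $T^2\lambda/\theta+rT\sqrt\lambda$, whose average is at most $W^2/\theta+rW$.

Lemma 3 therefore gives, for every $M$,

$$\sigma(G_M-\bar G_M)\le\frac\theta4+3\int_0^{q_0}\sqrt D\,W\rho\,\frac{dq}q+\int_{q_0}^1\Big(\frac{W^2}\theta+rW\Big)\frac{dq}q.$$

We have $\ln(1/q_0)=\ln(mL)\le2L$. By (7), (8) and (11), the $L^p$ norm of the right side is at most

$$\frac\theta4+C\Big(r\gamma(r)+\frac{L\gamma(r)^2}\theta+Lr\gamma(r)\Big).$$

Note that $\gamma(r)^2\le(p+V\ln(eL))/k$. If $\sqrt L\,\gamma(r)>1$, part (b) is trivial. Otherwise choose $\theta=\sqrt L\,\gamma(r)$, which makes the last display at most $C\sqrt L\,\gamma(r)$. Add the bounds for the two values of $\sigma$ and use (4). This proves (b).

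**Step 5: part (c).** Return to the vectors $a_M$. Take $\rho=k^{-1/2}$ and $q_0=1/(mk)$. By (9) and (10),

$$q|\varphi_M'(q)|\le2W(q)\sqrt{\varphi_M(q)+1/k},\qquad\text{so}\qquad\Big|\frac d{dq}\sqrt{\varphi_M(q)+1/k}\Big|\le\frac{W(q)}q.$$

By (9), we also have $|\varphi_M(q_0)-G_M|\le D/k$. Integrate from $q_0$ to $1$, and use $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ at the endpoints. This gives

$$\sup_M\big|\sqrt{G_M}-\sqrt{\bar G_M}\big|\le3\sqrt{D/k}+\int_{q_0}^1W(q)\,\frac{dq}q.$$

By (7), the $L^p$ norm is at most $C\ln(emk)\,\gamma(k^{-1/2})$. With (5), this proves (c). ∎
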